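# A Sharper Subdifferential Estimate for Optimal Value Functions and Its Generic Exactness over Separable Parameter Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**
Ivanov and Thibault estimated the limiting subdifferential of the optimal value function of an approximately well-posed problem with a lower semicontinuous objective on a product of Banach spaces. Under the same assumptions we give a sharper estimate. For a separable parameter space we prove that it is generically exact: after adding to the objective any bounded Lipschitz function of the decision variable outside a σ-porous set, equality holds simultaneously at all parameters where the perturbed problem is approximately well-posed. The original estimate is then an equality too, wherever the perturbed objective is in addition lower regular and its value function is lower semicontinuous. Perturbations of class $C^1$ may be used if the decision space has a Lipschitz $C^1$ bump and all perturbed value functions are lower semicontinuous. Separability cannot be dropped, and neither linear nor small $C^{1,1}$ perturbations suffice. We apply the results to infimal convolution.

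**Keywords** Optimal value function · Infimal convolution · Well-posedness · Limiting subdifferential · Lagrange multiplier · Porosity

**Mathematics Subject Classification** 49J52 · 49K40 · 90C31

## 1 Introduction

Sensitivity analysis seeks to recover the subgradients of the optimal value function $h_{\inf}(u)=\inf_x h(u,x)$ from the objective $h$. For a solution $x_0$ at the parameter $u_0$, the basic rule is

$$\partial^L h_{\inf}(u_0)\subset\{u^*:(u^*,0)\in\partial^L h(u_0,x_0)\}.\tag{1.1}$$

In nonlinear programming it says that limiting subgradients of the value are Lagrange multipliers. Versions of (1.1), possibly with a union over solutions, are classical under continuity or compactness assumptions on the solution map; see [18, 20], [19, Theorem 10.13] and [13, Theorem 1.108]. Ngai and Penot [16] used a Palais–Smale condition in Asplund spaces. Ivanov and Thibault [11, Theorem 3.5] proved (1.1) for lower semicontinuous $h$ in arbitrary Banach spaces under approximative well-posedness (AWP). Later upper estimates concern the Clarke subdifferential [3] and directional subdifferentials [12].

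Much less is known about the opposite inclusion. For nonsmooth nonconvex data, the lower estimates known to us require Lipschitz-type behavior of solutions or constraints. Examples are upper Lipschitzian selections [14], Lipschitz approximative well-posedness (LAWP) [11, Theorems 4.4 and 4.6], inner calmness* [1] and nearly-isolated calmness [10]. Generic results such as [6, 8] concern most values of a parameter. They leave out the exceptional values, where degeneracy occurs.

Our aim is an equality that holds at the exceptional parameters as well. First, under the assumptions of [11, Theorem 3.5], we replace the right side of (1.1) by a subset, the set of *semiglobal multipliers* (Theorem 3.3). This step is needed, since (1.1) can be strict for all small perturbations of $h$ (Example 3.1).

The main result, Theorem 3.6, concerns separable parameter spaces. For every bounded Lipschitz $p$ outside a σ-porous set, the new estimate for $h(u,x)+p(x)$ is an equality at *every* parameter where this problem is AWP. A variant holds with no well-posedness at all. Moreover, wherever the perturbed value function is lower semicontinuous, every Fréchet multiplier at every solution is a limiting subgradient. At such points AWP and lower regularity give equality in (1.1) itself. We apply this to problems whose decision variable ranges over a compact set (Corollary 3.7) and to infimal convolution (Theorem 4.1).

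An exceptional set of perturbations is unavoidable, and their smoothness matters. For a Hilbert decision space and lower semicontinuous perturbed value functions, the statement about multipliers remains generically true for proximal multipliers in the little Hölder class of every order below two (Theorem 3.8). It fails at order two (Example 3.3).

The use of a complete space of perturbations comes from Deville, Godefroy and Zizler [4], and its porosity form from Deville and Revalski [5]. Our countable decomposition is in the spirit of Fort [9] and of Preiss and Zajíček [17]. A single perturbation serving a whole family of problems appears in [2, 21], for the number and the existence of minimizers.

## 2 Well-posedness and Perturbation Cones

Throughout, $U$ and $X$ are real Banach spaces, $U\times X$ carries the maximum norm, and $h:U\times X\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous (lsc). Open and closed balls are written $B(x,r)$ and $B[x,r]$. The domain of a function is the set where it is finite, and $\psi_C$ is the indicator function of $C$.

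Let $\mathcal P_h$ be the problem of minimizing $h(u,\cdot)$. A *solution* at $u$ is a point $x$ with $h(u,x)=h_{\inf}(u)\in\mathbb R$. Suppose that $x_0$ is the only solution at $u_0$, and put

$$\Delta(u)=\inf\Big\{\liminf_{k\to\infty}\|x_k-x_0\|:\ h(u,x_k)\to h_{\inf}(u)\Big\}.$$

Following [11], $\mathcal P_h$ is *AWP at $u_0$* if $\Delta(u_k)\to0$ whenever $u_k\to u_0$ and $h_{\inf}(u_k)\to h_{\inf}(u_0)$. It is *LAWP at $u_0$* if $\Delta(u)$ is bounded by a constant multiple of $\|u-u_0\|+|h_{\inf}(u)-h_{\inf}(u_0)|$ whenever this sum is small. Uniqueness of the solution is part of both definitions.

We use the complete metric $\rho(x,y)=\min\{\|x-y\|,1\}$ on $X$. The bounded Lipschitz functions on $X$ form a Banach space $BL(X)$ under the norm

$$\|p\|=\max\Big\{\sup_X|p|,\ \sup_{x\ne y}\frac{|p(x)-p(y)|}{\rho(x,y)}\Big\}.$$

We write $(h+p)(u,x)=h(u,x)+p(x)$ and $v_p=(h+p)_{\inf}$. For bounded $p$ one has $\operatorname{dom}v_p=\operatorname{dom}h_{\inf}$.

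A closed convex cone $\mathcal K\subset BL(X)$ is called *admissible* if there is $\kappa\ge1$ such that, for all $a\in X$ and $\tau>0$, some $w\in\mathcal K$ satisfies

$$\|w\|\le\kappa,\qquad w(x)-w(a)\ge\rho(x,a)-\tau\quad\forall x\in X.\tag{2.1}$$

It is called *sharp* if this is also possible with $\tau=0$.

A set $A\subset\mathcal K$ is *porous* if there are $\lambda,R_0>0$ such that, for all $p\in A$ and $R\in(0,R_0]$, some open ball of $\mathcal K$ of radius $\lambda R$ lies in $B(p,R)\setminus A$. A countable union of porous sets is *σ-porous*. Such a set is meager, so its complement in $\mathcal K$ is dense.

The next construction supplies smooth functions satisfying (2.1).

**Lemma 2.1** *Let $0<c<1$, and let $b:X\to[0,1]$ be a Lipschitz $C^1$ function equal to $0$ on $B[0,c]$ and to $1$ outside $B(0,1)$. Fix $\alpha\in[0,1)$ and $s=1+\alpha$. For $a\in X$ and $N\in\mathbb N$ put*

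$$w(x)=\sum_{j=0}^N c^{(j-1)s}\,b\big(c^{-j}(x-a)\big).$$

*Then $w(a)=0$ and $w\ge\rho(\cdot,a)^s-c^{Ns}$. Both $w$ and $\nabla w$ are bounded independently of $a$ and $N$. If $\alpha>0$ and $\nabla b$ is $\alpha$-Hölder, the $\alpha$-Hölder constant of $\nabla w$ is also bounded independently of $a$ and $N$.*

*Proof* Clearly $w(a)=0$ and $0\le w\le c^{-s}/(1-c^s)$. The lower estimate is trivial if $\rho(x,a)<c^N$. Otherwise let $j\ge0$ be the least integer with $c^j\le\rho(x,a)$. Then $j\le N$ and $w(x)\ge c^{(j-1)s}\ge\rho(x,a)^s$.

In the sum

$$\nabla w(x)=c^{-s}\sum_{j=0}^N c^{j\alpha}\nabla b\big(c^{-j}(x-a)\big),$$

the $j$th term vanishes unless $c^{j+1}<\|x-a\|<c^j$. So at most one term is nonzero at each point, which bounds $\nabla w$. Each term has the same $\alpha$-Hölder constant as $\nabla b$, and at most two terms contribute to $\nabla w(x)-\nabla w(y)$. This proves the last assertion. □

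Following [15], a function $f$ is *approximately convex at $z_0$* if for each $\eta>0$ there is a ball around $z_0$ on which

$$f(tz+(1-t)z')\le tf(z)+(1-t)f(z')+\eta t(1-t)\|z-z'\|,\qquad 0<t<1.\tag{2.2}$$

It is *approximately convex* if this holds at every point of its domain.

**Proposition 2.2** *The following cones are sharp:*

*(a) $BL(X)$;*

*(b) the approximately convex functions in $BL(X)$;*

*(c) the functions in $BL(X)$ that are convex on a given nonempty bounded convex set $D$.*

*If $X$ has a Lipschitz $C^1$ bump, that is, a nonzero Lipschitz $C^1$ function with bounded support, then $BL(X)\cap C^1(X)$ is admissible.*

*Proof* All four sets are closed convex cones. For (b), closedness holds because an $(\eta/2)$-Lipschitz function satisfies (2.2).

In case (a) take $w=\rho(\cdot,a)$.

In case (b) take $w(x)=2\|x-a\|/(1+\|x-a\|)$, with $\kappa=2$. Near any point, $w$ is a positive multiple of $\|\cdot-a\|$ plus a function with arbitrarily small Lipschitz constant. Hence it is approximately convex.

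In case (c) put $\kappa=1+\operatorname{diam}D$. If $\operatorname{dist}(a,D)\ge1$, take $w=\rho(\cdot,a)$, which is constant on $D$. Otherwise take $w=\min\{\|\cdot-a\|,\kappa\}$, which equals $\|\cdot-a\|$ on $D$.

Finally, normalize a bump $\beta$ so that $\beta(0)=1$ and $\beta=0$ outside $B(0,1)$. Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1/2,\infty)$. Lemma 2.1 applies to $b=\zeta\circ\beta$ with $c$ small and $\alpha=0$, and gives (2.1) for large $N$. □

For cones that are not sharp we shall assume:

$$v_q\text{ is lsc on }U\text{ for every }q\in\mathcal K.\tag{L}$$

*Remark 2.1* Condition (L) holds if $\operatorname{dom}h\subset U\times D$ with $D$ compact. It also holds if $h=f+\psi_{\operatorname{gph}G}$, where $f$ is uniformly continuous and $G:U\rightrightarrows X$ has closed graph and is Hausdorff upper semicontinuous. Indeed, $f+q$ is then uniformly continuous, and for each $\eta>0$ we have $G(u')\subset G(u)+B(0,\eta)$ for $u'$ near $u$.

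## 3 Limiting Subdifferential of the Optimal Value Function

Let $f$ be an extended-real-valued function on a Banach space, $z\in\operatorname{dom}f$ and $\varepsilon\ge0$. We write $z^*\in\partial^{F,\varepsilon}f(z)$ if for every $\eta>0$

$$f(z')\ge f(z)+\langle z^*,z'-z\rangle-(\varepsilon+\eta)\|z'-z\|$$

for all $z'$ near $z$, and we put $\partial^F=\partial^{F,0}$. The proximal subdifferential $\partial^Pf(z)$ is defined by the same local inequality with error $C\|z'-z\|^2$ for some $C>0$. The limiting subdifferential $\partial^Lf(z)$ consists of the weak* limits of sequences $z_k^*\in\partial^{F,\varepsilon_k}f(z_k)$ with $\varepsilon_k\to0$, $z_k\to z$ and $f(z_k)\to f(z)$. The function is *lower regular* at $z$ if $\partial^Lf(z)=\partial^Ff(z)$.

*Remark 3.1* Adding a $C^1$ function translates $\partial^Ff$ and $\partial^Lf$ by its derivative, and so preserves lower regularity.

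Approximately convex functions are lower regular (cf. [15]). Indeed, on the ball in (2.2), every $z^*\in\partial^{F,\varepsilon}f(z)$ satisfies $\langle z^*,z'-z\rangle\le f(z')-f(z)+(\varepsilon+\eta)\|z'-z\|$. This inequality passes to the limit in the definition of $\partial^Lf(z_0)$.

The sets of *Fréchet* and *limiting multipliers* are

$$M^F_h(u,x)=\{u^*:(u^*,0)\in\partial^Fh(u,x)\},\qquad M^L_h(u,x)=\{u^*:(u^*,0)\in\partial^Lh(u,x)\}.$$

We introduce a third kind, through an inequality that is local in the parameter and global in the decision variable. For $\varepsilon>0$, let $\Gamma_\varepsilon(h)$ be the set of triples $(u,x,u^*)$ with $(u,x)\in\operatorname{dom}h$ such that, for some $\theta>0$,

$$h(u',x')\ge h(u,x)+\langle u^*,u'-u\rangle-\varepsilon\big(\|u'-u\|+\rho(x',x)\big)\quad\forall u'\in B[u,\theta],\ \forall x'\in X.\tag{3.1}$$

For $u_0\in\operatorname{dom}h_{\inf}$, the set $M^S_h(u_0)$ of *semiglobal multipliers* consists of all $u^*$ for which there are $\varepsilon_k\to0$ and $(u_k,x_k,u_k^*)\in\Gamma_{\varepsilon_k}(h)$ with

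$$u_k\to u_0,\qquad h(u_k,x_k)\to h_{\inf}(u_0),\qquad u_k^*\to u^*\ \text{weak*}.\tag{3.2}$$

For a solution $x_0$ at $u_0$, the subset $M^S_h(u_0,x_0)$ is defined by also requiring $x_k\to x_0$. Since (3.1) implies $(u^*,0)\in\partial^{F,2\varepsilon}h(u,x)$, we have

$$M^S_h(u_0,x_0)\subset M^L_h(u_0,x_0)\cap M^S_h(u_0).\tag{3.3}$$

The next lemma reduces (3.1) to a subgradient condition and a condition at the single parameter $u$.

**Lemma 3.1** *Let $\varepsilon\ge0$ and $(u^*,0)\in\partial^{F,\varepsilon}h(u,x)$. Suppose that $x$ minimizes $h(u,\cdot)+\varepsilon\rho(\cdot,x)$ and that $\omega=(h+\varepsilon\rho(\cdot,x))_{\inf}$ is lsc at $u$. Then $(u,x,u^*)\in\Gamma_{\varepsilon'}(h)$ for all $\varepsilon'>\varepsilon$.*

*In particular, if $x_0$ is a solution at $u_0$ and $h_{\inf}$ is lsc at $u_0$, then*

$$M^F_h(u_0,x_0)\subset M^S_h(u_0,x_0).\tag{3.4}$$

*Proof* There is $\sigma\in(0,1)$ such that the inequality in (3.1), with $\varepsilon'$ in place of $\varepsilon$, holds when $\|u'-u\|<\sigma$ and $\|x'-x\|<\sigma$. As $\omega(u)=h(u,x)$, we can choose $\theta\in(0,\sigma)$ with

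$$\omega(u')\ge h(u,x)+\langle u^*,u'-u\rangle-(\varepsilon'-\varepsilon)\sigma\quad\forall u'\in B[u,\theta].$$

For these $u'$ and for $\|x'-x\|\ge\sigma$,

$$h(u',x')+\varepsilon'\rho(x',x)\ge\omega(u')+(\varepsilon'-\varepsilon)\sigma\ge h(u,x)+\langle u^*,u'-u\rangle.$$

This proves the first assertion. For (3.4), take $\varepsilon=0$ and a constant sequence of triples. □

We use Ekeland's principle [7] in the following form. Let $\chi$ be lsc with finite infimum on a complete metric space $(Z,d)$, and let $\chi(z)\le\inf\chi+\mu^2$ with $\mu>0$. Then some $\hat z$ satisfies $d(\hat z,z)\le\mu$ and $\chi(\hat z)\le\chi(z)$, and minimizes $\chi+\mu d(\cdot,\hat z)$.

The proof of the next lemma follows that of [11, Theorem 3.2]. We work with the metric $\rho$ and retain the information that is global in $x$.

**Lemma 3.2** *Let $u^*\in\partial^{F,\varepsilon}h_{\inf}(u)$ and $0<\delta<1$. There is $\beta>0$ such that, whenever $h(u,x)<h_{\inf}(u)+\beta$, one can find $\hat u\in B(u,\delta)$ and $\hat x\in B(x,\delta)$ with*

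$$(\hat u,\hat x,u^*)\in\Gamma_{\varepsilon+\delta}(h),\qquad|h(\hat u,\hat x)-h_{\inf}(u)|<\delta.$$

*Proof* For some $\theta>0$, the lsc function

$$\chi(u',x')=h(u',x')-\langle u^*,u'-u\rangle+(\varepsilon+\delta/2)\|u'-u\|$$

is bounded below by $h_{\inf}(u)$ on $B[u,\theta]\times X$. Choose $0<\mu<\min\{\theta,\delta/2\}$ with $\mu^2+(\|u^*\|+\varepsilon+\delta)\mu<\delta$, and put $\beta=\mu^2$.

Apply Ekeland's principle at $(u,x)$, using the metric $\|u'-u''\|+\rho(x',x'')$. We get $(\hat u,\hat x)$ with $\|\hat u-u\|+\rho(\hat x,x)\le\mu<1$, so that $\|\hat x-x\|\le\mu$. Its minimizing property yields

$$h(u',x')\ge h(\hat u,\hat x)+\langle u^*,u'-\hat u\rangle-(\varepsilon+\delta/2+\mu)\|u'-\hat u\|-\mu\rho(x',\hat x)$$

on $B[\hat u,\theta-\mu]\times X$. Hence $(\hat u,\hat x,u^*)\in\Gamma_{\varepsilon+\delta}(h)$. The estimate for $h(\hat u,\hat x)$ follows from $0\le\chi(\hat u,\hat x)-h_{\inf}(u)\le\mu^2$ and the choice of $\mu$. □

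**Theorem 3.3** *For every $u_0\in\operatorname{dom}h_{\inf}$ one has $\partial^Lh_{\inf}(u_0)\subset M^S_h(u_0)$. If $\mathcal P_h$ is AWP at $u_0$ with solution $x_0$, then*

$$\partial^Lh_{\inf}(u_0)\subset M^S_h(u_0,x_0).\tag{3.5}$$

*Proof* Let $u_k^*\in\partial^{F,\varepsilon_k}h_{\inf}(u_k)$ be a sequence defining $u^*\in\partial^Lh_{\inf}(u_0)$. Lemma 3.2 with $\delta_k=1/(k+1)$ gives numbers $\beta_k$. Choose $x_k$ with $h(u_k,x_k)<h_{\inf}(u_k)+\beta_k$. The resulting triples $(\hat u_k,\hat x_k,u_k^*)\in\Gamma_{\varepsilon_k+\delta_k}(h)$ satisfy (3.2).

Under AWP we have $\Delta(u_k)\to0$. For large $k$, the definition of $\Delta$ lets us also require $\|x_k-x_0\|<\Delta(u_k)+\delta_k$. Then $\hat x_k\to x_0$. □

By (3.3), Theorem 3.3 contains [11, Theorem 3.5]. The improvement can persist under all small perturbations.

*Example 3.1* Let $U=X=\mathbb R$, $h(u,x)=\min\{4|x|,\ |x|+2|x-u|\}$ and $\|p\|\le1/2$. Then $(h+p)(u,x)\ge p(0)+|x|/2$, with equality at $x=0$. Thus $0$ is always the unique solution, the problem is LAWP, and $v_p$ is constant.

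If $(u,x,u^*)\in\Gamma_\varepsilon(h+p)$ with $\varepsilon<1/2$, then (3.1) with $x'=0$ gives first $x=0$ and then $|u^*|\le\varepsilon$. Hence $M^S_{h+p}(0,0)=\{0\}=\partial^Lv_p(0)$.

On the other hand, near $(t,t)$ with $t>0$,

$$(h+p)(u,x)=x+p(x)+2|x-u|\ge u+p(u),$$

with equality at $(t,t)$. So $1+p'(t)\in M^F_{h+p}(t,t)$ for almost all $t>0$. Letting $t\downarrow0$, we see that $M^L_{h+p}(0,0)$ meets $[1/2,3/2]$. Thus (1.1) is strict for every such $p$, while (3.5) is an equality.

We turn to the opposite inclusion. The first lemma produces a subgradient from an approximate supporting inequality.

**Lemma 3.4** *Given $u\in U$, $u^*\in U^*$ and $\theta,\varepsilon>0$, there is $\gamma>0$ with the following property. Suppose that $t\in\mathbb R$, that $\varphi:U\to[-\infty,+\infty]$ is lsc, and that*

$$\varphi(u)\le t+\gamma,\qquad\varphi(u')\ge t-\gamma+\langle u^*,u'-u\rangle-\varepsilon\|u'-u\|\quad\forall u'\in B[u,\theta].\tag{3.6}$$

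*Then some $\hat u\in B[u,\varepsilon]$ satisfies $|\varphi(\hat u)-t|\le\varepsilon$ and $u^*\in\partial^{F,2\varepsilon}\varphi(\hat u)$. If (3.6) holds with $\gamma=0$, the conclusion holds without semicontinuity.*

*Proof* For the last assertion take $\hat u=u$. For the first, choose $0<\mu<\min\{\theta,\varepsilon\}$ with $\mu^2+(\|u^*\|+\varepsilon)\mu\le\varepsilon$, and put $\gamma=\mu^2/2$. Apply Ekeland's principle at $u$ to

$$\chi=\varphi-\langle u^*,\cdot-u\rangle+\varepsilon\|\cdot-u\|$$

on $B[u,\theta]$. The resulting $\hat u\in B[u,\mu]$ is interior to $B[u,\theta]$, so $u^*\in\partial^{F,\varepsilon+\mu}\varphi(\hat u)$. Also $|\chi(\hat u)-t|\le\gamma$, whence $|\varphi(\hat u)-t|\le\varepsilon$. □

When $U$ is separable, limiting subgradients at all points can be detected by countably many tests. Fix a dense sequence $(e_j)$ in $U$. A *box* is a tuple $W=(n,m,e,r,s_1,\dots,s_n)$, where $n,m$ are positive integers, $e\in\{e_j\}$ and $r,s_j\in\mathbb Q$. For $i=1,2$, let $W_i$ be the set of $(u,t,u^*)\in U\times\mathbb R\times U^*$ such that $\|u^*\|\le m$ and

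$$\|u-e\|<\frac in,\qquad|t-r|<\frac in,\qquad|\langle u^*,e_j\rangle-s_j|<\frac in\quad(j\le n).$$

We say that $\varphi$ *hits* $W$ if $(u,\varphi(u),u^*)\in W_2$ for some $u\in\operatorname{dom}\varphi$ and some $u^*\in\partial^{F,1/n}\varphi(u)$.

**Lemma 3.5** *Let $U$ be separable, $u_0\in\operatorname{dom}\varphi$, and $\|u^*\|\le m$ with $m$ a positive integer. Suppose that $\varphi$ hits every box $W$ with second entry $m$ such that $(u_0,\varphi(u_0),u^*)\in W_1$. Then $u^*\in\partial^L\varphi(u_0)$.*

*Proof* Such a box exists for each first entry $n$. It yields $u_n^*\in\partial^{F,1/n}\varphi(u_n)$ with $\|u_n^*\|\le m$ such that $\|u_n-u_0\|$, $|\varphi(u_n)-\varphi(u_0)|$ and $|\langle u_n^*-u^*,e_j\rangle|$, $j\le n$, are all less than $3/n$. Boundedness and the density of $(e_j)$ give $u_n^*\to u^*$ weak*. □

We can now prove the main result. Its exceptional set does not depend on the parameter.

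**Theorem 3.6** *Let $U$ be a separable Banach space, $X$ a Banach space and $h:U\times X\to\mathbb R\cup\{+\infty\}$ lsc. Let $\mathcal K$ be either a sharp cone, for instance $BL(X)$, or an admissible cone satisfying (L). There is a σ-porous set $E\subset\mathcal K$ such that the following hold for every $p\in\mathcal K\setminus E$ and every $u_0\in\operatorname{dom}h_{\inf}$.*

*(a) $\partial^Lv_p(u_0)=M^S_{h+p}(u_0)$.*

*(b) If $\mathcal P_{h+p}$ is AWP at $u_0$ with solution $x_0$, then $\partial^Lv_p(u_0)=M^S_{h+p}(u_0,x_0)$.*

*(c) If $v_p$ is lsc at $u_0$, then $M^F_{h+p}(u_0,x_0)\subset\partial^Lv_p(u_0)$ for every solution $x_0$ of $\mathcal P_{h+p}$ at $u_0$. If, in addition, $\mathcal P_{h+p}$ is AWP at $u_0$ and $h+p$ is lower regular at $(u_0,x_0)$, then*

$$\partial^Lv_p(u_0)=\{u^*:(u^*,0)\in\partial^L(h+p)(u_0,x_0)\}.\tag{3.7}$$

*Proof* For a box $W$, let $E_W$ consist of all $p\in\mathcal K$ with the following two properties:

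(i) for each $\varepsilon>0$ there is $(u,a,u^*)\in\Gamma_\varepsilon(h+p)$ with $(u,(h+p)(u,a),u^*)\in W_1$;

(ii) $v_p$ does not hit $W$.

Let $E$ be the union of these countably many sets.

*Step 1: each $E_W$ is porous.* Let $n$ be the first entry of $W$. Fix $p\in E_W$ and $0<R\le1/n$, and put

$$\delta=\frac R{\kappa+1},\qquad\varepsilon=\frac\delta2.$$

Take $(u,a,u^*)$ from (i), with a radius $\theta$ as in (3.1). If $\mathcal K$ is sharp, set $\gamma=0$. Otherwise take $\gamma$ from Lemma 3.4. Choose $w\in\mathcal K$ satisfying (2.1) with $\tau=\gamma/\delta$. Then $p+\delta w\in\mathcal K$.

Consider any $q\in\mathcal K$ with $\|q-p-\delta w\|<\delta/2$. We have $\|q-p\|<(\kappa+\frac12)\delta<R$. For all $x\in X$,

$$(q-p)(x)-(q-p)(a)\ge\delta\big(\rho(x,a)-\tau\big)-\frac\delta2\rho(x,a)=\varepsilon\rho(x,a)-\gamma.$$

Add this to (3.1), written for $h+p$ at $(u,a)$. The terms containing $\rho$ cancel. With $t=(h+q)(u,a)$ we obtain

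$$(h+q)(u',x)\ge t-\gamma+\langle u^*,u'-u\rangle-\varepsilon\|u'-u\|\quad\forall u'\in B[u,\theta],\ \forall x\in X.$$

Taking the infimum over $x$ and noting that $v_q(u)\le t$, we see that $v_q$ satisfies (3.6). Either $\gamma=0$, or $v_q$ is lsc by (L). Lemma 3.4 therefore gives $\hat u$ with $\|\hat u-u\|\le\varepsilon$, $u^*\in\partial^{F,\delta}v_q(\hat u)$ and

$$|v_q(\hat u)-(h+p)(u,a)|\le\varepsilon+\|q-p\|<R\le\frac1n.$$

Since $\delta\le1/n$, the function $v_q$ hits $W$, so $q\notin E_W$. Thus the ball of $\mathcal K$ with center $p+\delta w$ and radius $R/(2\kappa+2)$ lies in $B(p,R)\setminus E_W$.

*Step 2: proof of (a).* Let $p\in\mathcal K\setminus E$ and $u^*\in M^S_{h+p}(u_0)$, with triples $(u_k,x_k,u_k^*)\in\Gamma_{\varepsilon_k}(h+p)$ as in (3.2). By uniform boundedness, some positive integer $m$ bounds $\|u^*\|$ and all $\|u_k^*\|$.

Let $W$ be a box with second entry $m$ such that $(u_0,v_p(u_0),u^*)\in W_1$. Then $(u_k,(h+p)(u_k,x_k),u_k^*)\in W_1$ for large $k$. The sets $\Gamma_\varepsilon$ increase with $\varepsilon$, so (i) holds. Since $p\notin E_W$, the function $v_p$ hits $W$. Lemma 3.5 gives $u^*\in\partial^Lv_p(u_0)$. The other inclusion is Theorem 3.3.

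*Step 3: proof of (b) and (c).* Under AWP, (3.5), (3.3) and (a) give

$$\partial^Lv_p(u_0)\subset M^S_{h+p}(u_0,x_0)\subset M^S_{h+p}(u_0)=\partial^Lv_p(u_0).$$

This is (b). The first assertion of (c) follows from (3.4), (3.3) and (a). Under AWP we then have

$$M^F_{h+p}(u_0,x_0)\subset\partial^Lv_p(u_0)\subset M^L_{h+p}(u_0,x_0),$$

and lower regularity makes the outer sets equal. □

*Remark 3.2* The lower estimates of [10, Theorem 3.3] concern the Fréchet subdifferential of an individual value function under calmness assumptions. Theorem 3.6 does not work by making the problem calm.

For example, let $h(u,x)=u_2x$ if $x^3=u_1$, and $+\infty$ otherwise, on $\mathbb R^2\times\mathbb R$. For every $C^1$ function $p$ the solution is $u_1^{1/3}$. At $\bar u=(0,-p'(0))$ the problem is AWP. It is not LAWP there, because $v_p(u_1,\bar u_2)-v_p(\bar u)=o(|u_1|^{1/3})$.

With compactness, uniqueness of solutions is unnecessary. We obtain generic equality in the estimate of the type given in [19, Theorem 10.13].

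**Corollary 3.7** *Let $U$ be separable and $\operatorname{dom}h\subset U\times D$, with $D$ nonempty and compact. Assume one of the following:*

*(a) $h$ is lower regular on its domain, $X$ has a Lipschitz $C^1$ bump, and $\mathcal K=BL(X)\cap C^1(X)$;*

*(b) $h$ is approximately convex, and $\mathcal K$ is the cone of Proposition 2.2(b);*

*(c) $X$ is finite-dimensional, $D$ and all the functions $h(u,\cdot)$ are convex, and $\mathcal K$ is the cone of Proposition 2.2(c).*

*Let $S_p(u)$ be the solution set of $\mathcal P_{h+p}$ at $u$. For all $p\in\mathcal K$ outside a σ-porous set,*

$$\partial^Lv_p(u)=\bigcup_{x\in S_p(u)}M^L_{h+p}(u,x)\qquad\forall u\in\operatorname{dom}h_{\inf}.$$

*Proof* Condition (L) holds by compactness. Put $H=h+p$. In (3.2), written for $H$, a subsequence of $(x_k)$ converges, and its limit is a solution because $H$ is lsc. Hence

$$M^S_H(u)=\bigcup_{x\in S_p(u)}M^S_H(u,x).$$

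By Theorem 3.6(a) and (3.3), it remains to prove $M^L_H(u,x)\subset M^S_H(u,x)$ for $x\in S_p(u)$. In cases (a) and (b) this follows from Remark 3.1 and (3.4).

In case (c), let $(u_k^*,x_k^*)\in\partial^{F,\varepsilon_k}H(u_k,x_k)$ be a sequence defining $(u^*,0)\in\partial^LH(u,x)$. Since $X$ is finite-dimensional, $\eta_k=\varepsilon_k+\|x_k^*\|\to0$. Also $(u_k^*,0)\in\partial^{F,\eta_k}H(u_k,x_k)$. Convexity gives, for $y\in D$,

$$H(u_k,y)-H(u_k,x_k)\ge-\eta_k\|y-x_k\|\ge-\eta_k(1+\operatorname{diam}D)\,\rho(y,x_k).$$

Lemma 3.1 applies with $\varepsilon=\eta_k(1+\operatorname{diam}D)$, its semicontinuity assumption following from compactness. Thus $u^*\in M^S_H(u,x)$. □

Case (c) requires no regularity in the parameter. Case (a) covers smooth programming, as follows.

*Example 3.2* Let $U$ be separable, $C\subset U$ closed and convex, and $D\subset\mathbb R^d$ nonempty, compact and convex. Let $f:\mathbb R^d\to\mathbb R$ and $F:\mathbb R^d\to U$ be $C^1$. Consider

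$$\text{minimize } f(x)+p(x)\quad\text{subject to } x\in D,\ F(x)+u\in C.$$

The $C^1$ diffeomorphism $(u,x)\mapsto(u+F(x),x)$ turns the extended objective into a $C^1$ function plus a convex indicator. The objective is therefore lower regular. Its multipliers are the $\lambda$ satisfying the Karush–Kuhn–Tucker conditions

$$\lambda\in N_C(F(x)+u),\qquad0\in\nabla(f+p)(x)+F'(x)^*\lambda+N_D(x),$$

where $N$ denotes the normal cone of convex analysis.

Hence, for all $p\in BL\cap C^1$ outside a σ-porous set and every feasible $u$, the set $\partial^Lv_p(u)$ consists exactly of the Karush–Kuhn–Tucker multipliers of the global solutions. No constraint qualification or second-order condition is needed.

For proximal multipliers, smoother perturbations are possible. Let $X$ be a Hilbert space and $0<\alpha<1$. Denote by $\mathcal H^\alpha$ the space of bounded $C^1$ functions with bounded derivative such that

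$$\|\nabla p(x)-\nabla p(y)\|=o(\|x-y\|^\alpha)\quad\text{uniformly as }\|x-y\|\to0.$$

It is a Banach space when normed by the sum of $\sup|p|$, $\sup\|\nabla p\|$ and the $\alpha$-Hölder constant of $\nabla p$.

**Theorem 3.8** *Let $U$ be separable, $X$ a Hilbert space and $0<\alpha<1$. Suppose that $v_q$ is lsc for all $q\in\mathcal H^\alpha$. For every $p\in\mathcal H^\alpha$ outside a meager set, every $u_0$ and every solution $x_0$ of $\mathcal P_{h+p}$ at $u_0$,*

$$\{u^*:(u^*,-\nabla p(x_0))\in\partial^Ph(u_0,x_0)\}\subset\partial^Lv_p(u_0).$$

*In particular, (3.7) holds whenever $\mathcal P_{h+p}$ is AWP at $u_0$ and $\partial^Ph(u_0,x_0)=\partial^Lh(u_0,x_0)$.*

*Proof* Put $s=1+\alpha$. For a box $W$ with first entry $n$, let $E_W$ be the set of $p$ such that $v_p$ does not hit $W$, although there are $u$, a solution $a$ of $\mathcal P_{h+p}$ at $u$, and $u^*$ with

$$(u^*,-\nabla p(a))\in\partial^Ph(u,a),\qquad(u,v_p(u),u^*)\in W_1.$$

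By Lemma 3.5, the inclusion holds for $p$ outside the union of these sets. We show that each is nowhere dense.

Fix $p\in E_W$, corresponding $u,a,u^*$, and $\delta>0$. Put $t=v_p(u)$ and $\varepsilon=1/(2n)$. The first-order remainder of $p$ at $a$ is $o(\|x-a\|^s)$, and $s<2$. So the proximal inequality gives $\sigma\in(0,1)$ such that

$$(h+p)(u',x)+\delta\rho(x,a)^s\ge t+\langle u^*,u'-u\rangle-\varepsilon\|u'-u\|\tag{3.8}$$

on $B(u,\sigma)\times B(a,\sigma)$. For $\|x-a\|\ge\sigma$ the left side is at least $v_p(u')+\delta\sigma^s$. Since $v_p$ is lsc, (3.8) holds on $B[u,\theta]\times X$ for some $\theta>0$.

Take $\gamma$ from Lemma 3.4. Apply Lemma 2.1 with $b$ a smooth function of $\|x\|^2$ and with $\delta c^{Ns}\le\gamma/2$. The resulting $w$ has Lipschitz derivative, so it belongs to $\mathcal H^\alpha$. Its norm there is at most a constant $\kappa$ independent of $\delta$.

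If $\sup|q-p-\delta w|\le\gamma/2$, then (3.8) and $w(a)=0$ show that $v_q$ satisfies (3.6). By Lemma 3.4, $v_q$ hits $W$. Thus a neighborhood of $p+\delta w$ misses $E_W$. This point is within $\kappa\delta$ of $p$ and $\delta$ is arbitrary, so $E_W$ is nowhere dense.

The last assertion follows from Theorem 3.3, (3.3) and Remark 3.1. □

The next example shows that the smoothness cannot be raised to $C^{1,1}$.

*Example 3.3* On $\mathbb R^2\times\mathbb R$ let

$$h(u,x)=|u_1-x^2|+u_2x+\psi_{[-1,1]}(x).$$

This function becomes convex after a quadratic is added, so $\partial^Ph=\partial^Lh$. Let $p$ be any function with $1$-Lipschitz derivative, for instance any linear function, and put $\bar u=(0,-p'(0))$.

Since $(h+p)(\bar u,x)\ge p(0)+x^2/2$, the unique solution at $\bar u$ is $0$. By compactness, solutions at $u$ tend to $0$ as $u\to\bar u$, so the problem is AWP at $\bar u$. The smooth minorant $u_1-x^2+u_2x+p(x)$ shows that $(1,0)\in M^F_{h+p}(\bar u,0)$. We claim that

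$$(1,0)\notin\partial^Lv_p(\bar u).$$

In finite dimensions one may take $\varepsilon_k=0$ in the definition of $\partial^Lv_p$ [13, Theorem 2.34]. It therefore suffices to prove $\xi_1\le1/2$ for $\xi\in\partial^Fv_p(u)$ and $u$ near $\bar u$. Let $x\in(-1,1)$ be a solution at $u$, and put $q(y)=u_2y+p(y)$.

The case $u_1>x^2$ is impossible, because the objective would be strictly concave near $x$. If $u_1<x^2$, then $v_p(u_1+t,u_2)\le v_p(u)-t$ for small $t>0$, so $\xi_1\le-1$.

If $u_1=x^2$, then $v_p(u)=q(x)$ and $v_p(y^2,u_2)\le q(y)$ for $|y|\le1$. Hence

$$\xi_1(y^2-x^2)\le q(y)-q(x)+o(|y^2-x^2|)\quad\text{as }y\to x.$$

When $x\ne0$ this gives $2x\xi_1=q'(x)$. The inequalities $q(x)\le q(-x)\le q(x)-2xq'(x)+2x^2$ then yield $\xi_1\le1/2$. When $x=0$, optimality gives $q'(0)=0$. Thus $q(y)-q(0)\le y^2/2$, and again $\xi_1\le1/2$.

So, for this $h$, equality (3.7) fails at some AWP parameter for every linear and every small $C^{1,1}$ perturbation. By Theorem 3.8, it holds at all AWP parameters for generic $p\in\mathcal H^\alpha$, for each $\alpha\in(0,1)$.

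*Example 3.4* Separability cannot be omitted from Theorem 3.6. Let $h_0$ be the function of Example 3.3 and $\mathcal K\subset BL(\mathbb R)$ any admissible cone. Put $U=\mathbb R^2\times\ell_2(\mathcal K)$, and let $(\mathbf e_p)_{p\in\mathcal K}$ be the canonical basis of $\ell_2(\mathcal K)$. Define

$$h((u,\mathbf e_p),x)=h_0(u,x)-p(x),$$

and $h=+\infty$ elsewhere. The basis is closed and discrete, so $h$ is lsc. Condition (L) holds by Remark 2.1.

Fix $p\in\mathcal K$. Near the parameter $(0,\mathbf e_p)$, the function $h+p$ is finite only on the slice through $\mathbf e_p$, where it equals $h_0$. The problem is AWP at this parameter. By Example 3.3 with zero perturbation, $((1,0),0)$ is a Fréchet multiplier there but not a limiting subgradient of $v_p$. In view of (3.4), assertions (a)–(c) fail for every $p\in\mathcal K$.

## 4 Limiting Subdifferential of the Infimal Convolution

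For lsc functions $f,g:X\to\mathbb R\cup\{+\infty\}$, the infimal convolution $f\,\square\,g$ is the optimal value function of $h(u,x)=f(x)+g(u-x)$. Denote this problem by $\mathcal P_{f,g}$.

If it is AWP at $u_0$ with solution $x_0$, then by [11, Theorem 4.6(a)]

$$\partial^L(f\,\square\,g)(u_0)\subset\partial^Lf(x_0)\cap\partial^Lg(u_0-x_0).\tag{4.1}$$

Part (b) of that theorem gives equality when the problem is LAWP at $u_0$, both functions are lower regular at the respective points, and $f\,\square\,g$ is lsc at $u_0$. In separable spaces, AWP can generically replace LAWP in this equality.

**Theorem 4.1** *Let $X$ be a separable Banach space and $f,g:X\to\mathbb R\cup\{+\infty\}$ lsc. Let $\mathcal K$ be a sharp cone, or an admissible cone such that $(f+q)\,\square\,g$ is lsc for all $q\in\mathcal K$. Every $p\in\mathcal K$ outside a σ-porous set has the following property.*

*Whenever $x_0$ solves $\mathcal P_{f+p,g}$ at $u_0$ and $(f+p)\,\square\,g$ is lsc at $u_0$,*

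$$\partial^F(f+p)(x_0)\cap\partial^Fg(u_0-x_0)\subset\partial^L\big((f+p)\,\square\,g\big)(u_0).$$

*If moreover $\mathcal P_{f+p,g}$ is AWP at $u_0$, and $f+p$ and $g$ are lower regular at $x_0$ and $u_0-x_0$ respectively, then*

$$\partial^L\big((f+p)\,\square\,g\big)(u_0)=\partial^L(f+p)(x_0)\cap\partial^Lg(u_0-x_0).$$

*Proof* Take the exceptional set of Theorem 3.6 for $h(u,x)=f(x)+g(u-x)$. Let $u^*$ belong to both Fréchet subdifferentials. Adding the two defining inequalities gives

$$(h+p)(u,x)-(h+p)(u_0,x_0)\ge\langle u^*,u-u_0\rangle-o(\|u-u_0\|+\|x-x_0\|).$$

Hence $u^*\in M^F_{h+p}(u_0,x_0)$, and Theorem 3.6(c) proves the inclusion. Lower regularity and (4.1), applied to $f+p$, give the equality. □

By Remark 3.1, the regularity assumptions hold automatically when $f$ and $g$ are approximately convex and $\mathcal K$ is the cone of Proposition 2.2(b). Unlike [11, Theorem 4.6(b)], Theorem 4.1 does not assert that the convolution is lower regular. Nor does it hold for every $p$, as the last example shows.

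*Example 4.1* On $\mathbb R^2$ let $f=\psi_{\{0\}\times\mathbb R}$ and $g(z)=|z_1-z_2^2|$. Both functions are approximately convex, and $(f\,\square\,g)(u)=\max\{-u_1,0\}$. The solution at $0$ is unique, and $\big(0,\,u_2-\sqrt{\max\{u_1,0\}}\big)$ is a continuous selection of solutions. So the problem is AWP at $0$. Nevertheless

$$\partial^L(f\,\square\,g)(0)=[-1,0]\times\{0\},\qquad\partial^Lf(0)\cap\partial^Lg(0)=[-1,1]\times\{0\}.$$
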